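# An infinite-horizon maximum principle with a bounded adjoint variable for systems with few inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a maximum principle in normal form, with a bounded current-value adjoint variable, for discounted control-affine problems with a compact invariant state space in which running an input at either of its limits is unprofitable. The discount rate is any positive number, and neither concavity nor monotonicity is required. The result holds, with an explicit bound, if the input fields and their first Lie brackets span the state space. For pointwise independent input fields this condition is also necessary when the drift and the payoff are allowed to vary. The result further holds for an open dense set of smooth systems with $n$ states and $d$ inputs whenever $2\le d<n$, and it fails on an open set of systems with $d=1<n$. A version with one-sided limits corrects and sharpens the theorem of Weber (2006).

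*JEL classification:* C60; C61

*Keywords:* Infinite-horizon optimal control; Normality; Shadow prices; Goh condition

## 1. Introduction

On an infinite horizon the maximum principle may be abnormal, and the transversality condition of Arrow and Kurz (1970) may fail (Halkin, 1974). The usual remedies are monotonicity or a discount rate that dominates the growth of perturbations (Aubin and Clarke, 1979; Aseev and Kryazhimskii, 2007; Aseev and Veliov, 2019). Khlopin (2019) dispenses with asymptotic assumptions, but his conditions do not guarantee a bounded normal adjoint. Cannarsa and Frankowska (2018) obtain normality at every initial state once the value function is known to be locally Lipschitz.

Weber (2006) takes a different route, open at every discount rate. A large shadow price drives an input to its limit. If this is unprofitable it cannot last long, and so the shadow price is bounded. The argument requires a separate input for each state variable, and a payoff that is increasing in the state and strictly concave in the control.

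Here we keep the compact invariant state space and the idea of costly saturation. Assuming that both limits of each input are costly, we remove the other requirements and determine how many inputs are needed.

- If the input fields and their first brackets span $\mathbb R^n$, every optimal pair is normal with an explicitly bounded adjoint variable (Proposition 2, Corollary 1).
- For pointwise independent input fields, no weaker condition on those fields works for all drifts and payoffs (Proposition 4).
- For an open dense set of smooth systems, two inputs suffice in every dimension $n\ge3$ (Proposition 3). This set does not depend on the payoff, the discount rate or the initial state. One input does not suffice (Proposition 4).

The linearization along the optimal pair may have uncontrollable modes that grow faster than the discount rate. Our hypotheses also cover Weber's one-sided setting when the dynamics are cooperative, as they always are for $n=1$. Without some such addition his statement fails for $n=2$ (Example 3).

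The main tool is a quantitative form of the second-order condition of Goh (1966). Its connection with normality is due to Agrachev and Sarychev (1996). Agrachev and Lee (2009) use it to prove Lipschitz continuity of fixed-horizon costs with unconstrained controls and strongly convex Lagrangians. We need instead an estimate that is uniform in the horizon, although the control constraints may be slack only on a measurable set of times. Chitour et al. (2008) exclude nonconstant Goh trajectories for generic systems with at least two inputs. Proposition 3 is modelled on their result, but it must also exclude rest points and arcs on which the Goh condition holds only on a set of positive measure.

## 2. Statement of the problem

Let $\Omega\subset\mathbb R^n$ be open, let $U=\prod_{i=1}^d[\underline u_i,\bar u_i]$ with $\underline u_i<\bar u_i$, and let $\rho>0$. The state obeys

$$\dot x=f(x,u):=g(x)+\sum_{i=1}^d u_if_i(x).\tag{1}$$

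Admissible controls are measurable and $U$-valued. For the trajectory starting at $x_0$ put

$$J_T(x_0,u)=\int_0^Te^{-\rho t}h(x,u)\,dt,\qquad V(x_0)=\sup_uJ_\infty(x_0,u).$$

Problem (P) is to maximize $J_\infty(x_0,\cdot)$, where $x_0$ lies in a given set $X\subset\Omega$.

Fix index sets $I^+,I^-\subset\{1,\dots,d\}$ and a closed convex cone $K\subset\mathbb R^n$. The data $g,f_i,h$ are of class $C^1$, and of class $C^2$ if $I^0=I^+\cap I^-$ has two or more elements. "Smooth" means $C^\infty$. With $[f_i,f_j]=Df_j\,f_i-Df_i\,f_j$, let $N(x,q)$ be the largest of the numbers

$$0,\qquad \langle q,f_i(x)\rangle\ \ (i\in I^+),\qquad -\langle q,f_i(x)\rangle\ \ (i\in I^-),\qquad |\langle q,[f_i,f_j](x)\rangle|\ \ (i,j\in I^0).$$

We use four hypotheses.

**H1.** $X$ is compact, and admissible trajectories that start in $X$ remain there.

**H2.** $V\ge0$ on $X$. For some $\delta>0$, we have $h(x,u)\le-\delta$ on $X\times U$ whenever $u_i=\bar u_i$ for some $i\in I^+$ or $u_i=\underline u_i$ for some $i\in I^-$.

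**H3.** On $X\times U$, $h_x\in K$ and $\exp(sf_x^{\top})K\subset K$ for all $s\ge0$.

**H4.** If $(x,u)$ is an admissible pair in $X\times U$ on an interval and $p$ is a solution of $\dot p=-f_x(x,u)^{\top}p$ with values in $K\setminus\{0\}$, then $N(x(t),p(t))>0$ for almost every $t$.

By the *two-sided case* we mean $I^+=I^-=\{1,\dots,d\}$ and $K=\mathbb R^n$. Then H3 is vacuous.

The inequality $V\ge0$ holds for every $\rho$ if $\max_uh(x,u)\ge0$ on $X$, as Weber assumes. Indeed, piecewise constant controls can then keep $h$ above any negative number.

Hypothesis H4 follows from a pointwise condition.

**H4′.** For some $\varepsilon>0$, $N(x,q)\ge\varepsilon|q|$ on $X\times K$.

In the two-sided case H4′ says that the vectors $f_i(x)$ and $[f_i,f_j](x)$ span $\mathbb R^n$ at each $x\in X$.

**Remark 1.** Weber's setting has $d=n$, $f_i=a_i(x)e_i$ with $a_i\ge\varepsilon_0>0$, and $h_x>0$. Take $I^+=\{1,\dots,n\}$, $I^-=\emptyset$ and $K=\mathbb R^n_+$. His assumptions give H1, H2 and H4′ with $\varepsilon=\varepsilon_0/\sqrt n$. Hypothesis H3 holds if the system is cooperative, that is, if the off-diagonal entries of $f_x$ are nonnegative.

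Norms are Euclidean or the induced operator norms. With maxima taken over $X\times U$, set

$$m=\max h\ge0,\qquad L_x=\max|h_x|,\qquad L_u=\max_i\max|h_{u_i}|,\qquad \Delta=\operatorname{diam}U.$$

Let $\lambda$ be the maximum of the largest eigenvalue of $(f_x+f_x^\top)/2$. Let $B\ge\max\{1,\rho\}$ bound $f$, the $f_i$, their first and second derivatives in $x$, and the first and second derivatives of $h$ in $(x,u)$. Second derivatives are omitted if $I^0$ has fewer than two elements. Finally, put

$$\kappa=\max\{\lambda-\rho,0\},\qquad \Gamma(s,R)=Re^{\kappa s}+L_x\int_0^se^{\kappa r}dr .$$

The function $\Gamma$ is nondecreasing in $s,R\ge0$, and $\Gamma(s,\Gamma(s',R))=\Gamma(s+s',R)$.

## 3. Auxiliary constructions

Throughout this section H1–H3 hold. As in Weber (2006) and Aseev and Kryazhimskii (2007), we use finite-horizon problems with a quadratic penalty:

$$\text{maximize}\quad J_T(x_0,u)-\alpha\|u-v\|^2,\qquad \|w\|^2=\int_0^Te^{-\rho t}|w|^2dt.\tag{2}$$

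Without concavity, (2) need not have a solution. We therefore choose $v$ by the construction of Borwein and Preiss (1987).

**Proposition 1.** *Let $\alpha,\eta>0$, and let $w_0$ be admissible with $J_T(x_0,w_0)\ge\sup J_T(x_0,\cdot)-\eta$. There is an admissible $v$ for which (2) has a solution $u$ with $\|u-w_0\|^2\le8\eta/\alpha$.*

**Proof.** The admissible controls form a closed bounded convex subset of $L_2$, on which $\Phi_0=J_T(x_0,\cdot)$ is bounded and continuous. Given $w_j$ with $\Phi_j(w_j)\ge\sup\Phi_j-8^{-j}\eta$, put $\Phi_{j+1}=\Phi_j-2^{-j-1}\alpha\|\cdot-w_j\|^2$. Choose $w_{j+1}$ with

$$\Phi_{j+1}(w_{j+1})\ge\max\{\Phi_{j+1}(w_j),\ \sup\Phi_{j+1}-8^{-j-1}\eta\}.$$

Then $2^{-j-1}\alpha\|w_{j+1}-w_j\|^2\le\Phi_j(w_{j+1})-\Phi_j(w_j)\le8^{-j}\eta$. Hence $w_j$ converges to some $u$ with $\|u-w_0\|\le2\sqrt{2\eta/\alpha}$.

The $\Phi_j$ converge uniformly, so $u$ maximizes their limit. Up to a constant, that limit is the objective in (2) with $v=\sum_j2^{-j-1}w_j$. □

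Write

$$\mathcal H(x,u,\psi)=h(x,u)+\langle\psi,f(x,u)\rangle,\qquad H(x,\psi)=\max_{u\in U}\mathcal H(x,u,\psi).$$

An *$\alpha$-extremal* is a triple $(x,u,\psi)$ in which $(x,u)$ solves (2) for some $T<\infty$, $x_0\in X$ and admissible $v$, and

$$\dot\psi=\rho\psi-f_x^\top\psi-h_x,\qquad\psi(T)=0.\tag{3}$$

We always take $\alpha\le1/(2+2\Delta)$. By the free-endpoint maximum principle (Vinter, 2000, Chapter 6), $u(t)$ maximizes $\mathcal H^\alpha=\mathcal H-\alpha|u-v(t)|^2$ over $U$ for almost every $t$.

By H3, $\psi(t)\in K$. This follows from variation of constants when $(x,u)$ in (3) is replaced by a step function, and in general by approximation. Gronwall's inequality gives

$$|\psi(t)|\le\Gamma(s,|\psi(t+s)|)\qquad(0\le s\le T-t).\tag{4}$$

Let $E=\{t:h(x(t),u(t))>-\delta\}$. On $E$ none of the limits named in H2 is attained. Maximality therefore gives, almost everywhere on $E$,

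$$\pm\langle\psi,f_i(x)\rangle\le L_u+2\alpha\Delta\qquad(i\in I^\pm).\tag{5}$$

Call an interval $[a,a+\tau]\subset[0,T]$ *$\theta$-dense* if its intersection with $E$ has measure greater than $\theta\tau$.

**Lemma 1.** *Let $0<\theta<1$ and $0<\tau\le1/(4B)$. If $[a,a+\tau]$ is $\theta$-dense for an $\alpha$-extremal, then*

$$N(x(a),\psi(a))\le C_1\tau\,(1+|\psi(a)|)+\frac{C_2}{\theta\tau},\tag{6}$$

*where $C_1=300(n+1)B^3$ and $C_2=13(n+1)B$.*

**Proof.** Shift time so that $a=0$, and let $P=1+\max_{[0,\tau]}|\psi|$. Since $|\dot\psi|\le2B(1+|\psi|)$, we have $P\le\frac53(1+|\psi(0)|)$. The functions $\langle\psi,f_i(x)\rangle$ have Lipschitz constant $3B^2P$. By (5), the terms of $N$ without brackets are at most $2B+3B^2P\tau$, which is within (6).

Now fix distinct $i,j\in I^0$. Choose $E_0\subset E\cap[0,\tau]$ of measure $\theta\tau$ on which $u_i$ and $u_j$ stay uniformly away from their limits. Let $w=(w_i,w_j)$ be bounded and zero off $E_0$. Let $F(t)$ have columns $f_i(x(t))$ and $f_j(x(t))$, and let

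$$\dot y=f_xy+Fw,\qquad y(0)=0.$$

Suppose that $y(\tau)=0$, and extend $y$ by zero outside $[0,\tau]$.

For small $|\sigma|$ the control $u+\sigma w$ is admissible, with trajectory $x_\sigma=x+\sigma y+o(\sigma)$. Integration by parts with (3) shows that the change in the objective (2) is a positive multiple of

$$\int e^{-\rho t}\big(\mathcal H^\alpha(x_\sigma,u+\sigma w,\psi)-\mathcal H^\alpha(x,u,\psi)-\langle\mathcal H_x,x_\sigma-x\rangle\big)dt,$$

where the integral is over the whole horizon. The term of order $\sigma$ vanishes by maximality on $E_0$. The term of order $\sigma^2$ is nonpositive. With $b_l=e^{-\rho t}Df_l(x)^\top\psi$, this means

$$2\sum_{l=i,j}\int_0^\tau w_l\langle b_l,y\rangle dt+\int_0^\tau e^{-\rho t}\Big(\langle\psi,f_{xx}[y,y]\rangle+D^2h[(y,w),(y,w)]-2\alpha|w|^2\Big)dt\le0.\tag{7}$$

We take for $w$ the velocity of $n+1$ successive loops. Put $\mu=\theta\tau/(n+1)$ and $s(t)=\operatorname{meas}(E_0\cap[0,t])$. For $c\in\mathbb R^{n+1}$ and a fixed choice of sign, define

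$$z(t)=c_k\Big(\cos\frac{2\pi s(t)}{\mu}-1,\ \pm\sin\frac{2\pi s(t)}{\mu}\Big)\quad\text{when }k\mu\le s(t)\le(k+1)\mu,\quad k=0,\dots,n,$$

and let $w=\dot z$. The map $c\mapsto y(\tau)\in\mathbb R^n$ is linear, so some unit vector $c$ gives $y(\tau)=0$. For this $c$,

$$\omega:=\int|w|\le2\pi\sqrt{n+1},\qquad\int|w|^2=\frac{4\pi^2}{\mu},\qquad\int z_1\,dz_2=-\int z_2\,dz_1=\pm\pi .$$

We have $\|F\|\le\sqrt2B$ and $\|F(t)-F(0)\|\le\sqrt2B^2\tau$. Hence

$$|y|\le2B\omega,\qquad|y-F(0)z|\le4B^2\tau\omega.$$

Also $|b_l|\le BP$ and $|\dot b_l|\le2B^2P$, so

$$|\langle b_l,y\rangle-\langle b_l(0),F(0)z\rangle|\le8B^3P\tau\omega .$$

The first term of (7) therefore differs by at most $23B^3P\tau\omega^2$ from

$$2\sum_{l=i,j}\int_0^\tau w_l\langle b_l(0),F(0)z\rangle dt=\pm2\pi\langle\psi(0),[f_i,f_j](x(0))\rangle .$$

The second term has absolute value at most $4B^3P\tau\omega^2+8\pi^2B/\mu$. Using both signs, we obtain

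$$|\langle\psi(0),[f_i,f_j](x(0))\rangle|\le54\pi(n+1)B^3P\tau+\frac{4\pi(n+1)B}{\theta\tau}.$$

This implies (6). □

**Lemma 2.** *Assume H4, and fix $\theta$ and $\tau$ as in Lemma 1. There is $R<\infty$ such that $|\psi(a)|\le R$ for every $\alpha$-extremal and every $\theta$-dense interval $[a,a+\tau]$.*

**Proof.** Otherwise, after shifting time, there are extremals $(x_k,u_k,\psi_k)$ for which $[0,\tau]$ is $\theta$-dense and $|\psi_k(0)|\to\infty$. Along a subsequence, $x_k\to x$ and $\psi_k/|\psi_k(0)|\to q$ uniformly on $[0,\tau]$. We may also assume that $u_k\to u$ and $1_{E_k}\to\vartheta$ weakly$^*$.

Since $f$ is affine in $u$, the pair $(x,u)$ is admissible and $p=e^{-\rho t}q$ solves $\dot p=-f_x^\top p$. Moreover $p\in K$ and $|p(0)|=1$, so $p$ never vanishes.

Because $\int_0^\tau\vartheta\ge\theta\tau$, the Lebesgue points $s\in(0,\tau)$ of $\vartheta$ with $\vartheta(s)>0$ form a set of positive measure. For such an $s$ and small $\sigma>0$, the interval $[s,s+\sigma]$ is $\vartheta(s)/2$-dense for all large $k$. Divide (6) by $|\psi_k(0)|$ and let $k\to\infty$. This gives $N(x(s),q(s))\le C_1\sigma|q(s)|$. Letting $\sigma\to0$ contradicts H4. □

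## 4. A maximum principle

We can now prove the main result. The way in which Step 1 limits the length of an unprofitable period adapts Weber's argument.

**Proposition 2 (Maximum Principle).** *Under H1–H4 there is a constant $\bar\psi<\infty$ with the following property. For every $x_0\in X$ and every optimal pair $(x^*,u^*)$ of (P), some absolutely continuous $\psi:\mathbb R_+\to\mathbb R^n$ satisfies:*

*(i) $\dot\psi=\rho\psi-\mathcal H_x(x^*,u^*,\psi)$ almost everywhere;*

*(ii) $\mathcal H(x^*,u^*,\psi)=H(x^*,\psi)$ almost everywhere;*

*(iii) $\psi(t)\in K$ and $|\psi(t)|\le\bar\psi$ for all $t\ge0$;*

*(iv) $H(x^*(t),\psi(t))=\rho V(x^*(t))$ for all $t\ge0$.*

*Moreover, $V$ has Lipschitz constant $\bar\psi$ on every segment contained in $X$.*

**Proof.** Define

$$\bar\psi=\lim_{\alpha_0\downarrow0}\ \sup\Big\{\max_t|\psi(t)|:\ (x,u,\psi)\text{ is an }\alpha\text{-extremal with }\alpha\le\alpha_0\Big\}.$$

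*Step 1: $\bar\psi$ is finite.* Take an $\alpha$-extremal and $t\in[0,T]$. Compare $u$ on $[t,T]$ with nearly optimal infinite-horizon controls from $x(t)$. Since $V\ge0$,

$$\rho\int_t^Te^{-\rho(r-t)}h\,dr+me^{-\rho(T-t)}\ge-\alpha\Delta^2 .$$

As $h\le m$, it follows that

$$\rho\int_t^{t+s}e^{-\rho(r-t)}h\,dr+me^{-\rho s}\ge-\alpha\Delta^2\qquad(0\le s\le T-t).\tag{8}$$

Fix $\delta'\in(0,\delta)$ and $0<\tau\le1/(4B)$, and put $\theta=(\delta-\delta')/(2(m+\delta))$. We have $h\le-\delta+(m+\delta)1_E$ and $e^{\rho\tau}\le2$. So the discounted average of $h$ is at most $-\delta'$ on any subinterval of $[0,T]$ of length $\tau$ that is not $\theta$-dense.

Let $s$ be the first of $0,\tau,2\tau,\dots$ for which $[t+s,t+s+\tau]$ is $\theta$-dense or extends beyond $T$. By (8),

$$-\delta'(1-e^{-\rho s})+me^{-\rho s}\ge-\alpha\Delta^2.$$

For small $\alpha$ this gives

$$s\le\frac1\rho\ln\frac{m+\delta'}{\delta'-\alpha\Delta^2}.$$

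If the interval is $\theta$-dense, then $|\psi(t+s)|\le R$ by Lemma 2. Otherwise $|\psi(t+s)|\le\Gamma(\tau,0)$ by (3) and (4). Applying (4) once more yields

$$\bar\psi\le\Gamma\Big(\frac1\rho\ln\Big(1+\frac m{\delta'}\Big),\ \max\{R,\Gamma(\tau,0)\}\Big)<\infty.\tag{9}$$

*Step 2: conditions (i)–(iii).* Since $h$ is bounded, $u^*$ is $Ce^{-\rho k}$-optimal for $J_k(x_0,\cdot)$, with $C>0$ independent of $k$. Apply Proposition 1 with $T=k$, $w_0=u^*$ and $\alpha_k=e^{-\rho k/2}$. The resulting extremals satisfy $u_k\to u^*$ in $L_2$, and hence $x_k\to x^*$ uniformly, on bounded intervals.

By Step 1 and (3), the $\psi_k$ are eventually uniformly bounded and equi-Lipschitz. Along a subsequence they converge locally uniformly, and $u_k\to u^*$ almost everywhere. Passing to the limit in the adjoint equation and in the maximization of $\mathcal H^{\alpha_k}$ proves (i) and (ii). Condition (iii) follows from the definition of $\bar\psi$ and the closedness of $K$.

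*Step 3: condition (iv).* This is the stationarity condition of Michel (1982). The function $H(t)=H(x^*(t),\psi(t))$ is locally Lipschitz. For almost every $t$, the map $s\mapsto H(s)-\mathcal H(x^*(s),u^*(t),\psi(s))$ has a minimum at $s=t$. Differentiating gives $\dot H=\rho\langle\psi,f\rangle=\rho(H-h)$. Since $H$ is bounded,

$$H(t)=\rho\int_t^\infty e^{-\rho(s-t)}h(x^*,u^*)\,ds=\rho V(x^*(t)).$$

*Step 4: the Lipschitz bound.* Fix $T$ and let $V_T=\sup_uJ_T(\cdot,u)$. Proposition 1 provides an $\alpha$-extremal from any $\xi\in X$, and its control satisfies $J_T(\xi,u)\ge V_T(\xi)-\alpha\Delta^2/\rho$. For $\xi'\in X$,

$$J_T(\xi',u)=J_T(\xi,u)+\langle\psi(0),\xi'-\xi\rangle+o(|\xi'-\xi|).$$

The remainder is uniform in $\xi$ and $u$, by compactness and $C^1$ regularity. Letting $\alpha\to0$ gives

$$V_T(\xi')\ge V_T(\xi)-\bar\psi|\xi'-\xi|-o(|\xi'-\xi|).$$

Subdividing a segment in $X$ shows that $V_T$ is $\bar\psi$-Lipschitz on it. Finally, $V_T\to V$ uniformly. □

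Under H4′ the constant can be computed from the data.

**Corollary 1.** *Assume H1–H3 and H4′, and let $T'=\rho^{-1}\ln(1+m/\delta)$.*

*(a) If H4′ holds with the brackets omitted from $N$, then $\bar\psi\le\Gamma(T',L_u/\varepsilon)$.*

*(b) In general, taking $\varepsilon\le1$,*

$$\bar\psi\le\Gamma\Big(T'+\frac1B,\ \frac{10^5(n+1)^2B^5}{\rho\,\varepsilon^2}\Big(1+\frac m\delta\Big)\Big).$$

*(c) If $K=\mathbb R^n_+$, then $\psi_i(t)\ge(\rho+B)^{-1}\min_{X\times U}h_{x_i}$ for all $i$ and $t$.*

**Proof.** (a) By (4) and (5), Step 1 works with $R=\Gamma(\tau,(L_u+2\alpha\Delta)/\varepsilon)$. Let $\alpha\to0$, $\tau\to0$ and $\delta'\to\delta$.

(b) Take $\tau=\varepsilon/(2C_1)$. Then (6) and H4′ give

$$|\psi(a)|\le1+\frac{4C_1C_2}{\theta\varepsilon^2}\le R:=\frac{16000(n+1)^2B^4}{\theta\varepsilon^2},$$

and $\Gamma(\tau,0)\le1\le R$. With $\delta'=\delta/(1+\rho/B)$ we have $1/\theta\le4B(1+m/\delta)/\rho$ and $\rho^{-1}\ln(1+m/\delta')\le T'+1/B$. Now use (9).

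(c) By H3 the off-diagonal entries of $f_x$ are nonnegative. Hence $\dot\psi_i\le(\rho+B)\psi_i-\min h_{x_i}$. A value below the stated bound would eventually make $\psi_i$ negative. □

**Remark 2.** For $\lambda>\rho$ the exponential factor in (a) is $(1+m/\delta)^{\lambda/\rho-1}$. In Weber's estimate the place of $\lambda$ is taken by $n\max\|f_x\|\ge n\lambda$, and his lower bound is zero. Example 2 shows that our exponent cannot be reduced.

## 5. The number of inputs

This section concerns the two-sided case. Condition H4′ then requires $n\le d(d+1)/2$, but H4 holds much more widely. We give the space of smooth systems $(g,f_1,\dots,f_d)$ on $\Omega$ the topology of locally uniform convergence of all derivatives.

**Proposition 3.** *Let $2\le d<n$ and let $X\subset\Omega$ be compact. There is an open dense set of smooth systems that satisfy H4 for every box $U$. For these systems the conclusions of Proposition 2 hold for all $\rho>0$, $U$ and $h\in C^2$ for which H1 and H2 hold.*

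**Proof.** Put $\ell_i=\langle p,f_i(x)\rangle$ and $\ell_{ij}=\langle p,[f_i,f_j](x)\rangle$. A function is *flat* at a point if it vanishes there together with all its derivatives.

*Step 1: reduction to a smooth control.* Suppose H4 fails. We claim that there are a smooth $\mathbb R^d$-valued control near $t=0$ and a solution $(x,p)$ of (1) and $\dot p=-f_x^\top p$ with the following properties. We have $x(0)\in X$ and $p(0)\ne0$, all $\ell_i$ and $\ell_{ij}$ are flat at $0$, and one of three cases occurs:

- (A) $f_1(x)\wedge\dot x$ or $f_2(x)\wedge\dot x$ is nonzero at $0$;
- (B) $\dot x(0)\ne0$, and both of these products are flat at $0$;
- (C) $\dot x$ is flat at $0$.

The curve $\gamma=(x,p)$ that violates H4 solves an equation $\dot\gamma=Y_0(\gamma)+\sum u_iY_i(\gamma)$ with smooth $Y_i$. The functions $\ell_i,\ell_{ij}$ vanish on $\gamma(Z)$ for a set $Z$ of positive measure. Below, "shrinking $Z$" means passing to a subset of positive measure.

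Shrink $Z$ so that $\gamma(Z)$ lies in a smooth submanifold $\mathcal M$ of the least possible dimension, and in one chart that straightens $\mathcal M$. If a smooth function on $\mathcal M$ vanishes at $\gamma(t)$ for almost all $t\in Z$, then so does its differential. Otherwise the regular part of its zero set would contradict minimality. By induction the function is flat at $\gamma(t)$ for almost all $t\in Z$. This property survives further shrinking of $Z$ and restriction to an open part of $\mathcal M$.

For almost all $t\in Z$, $\dot\gamma(t)$ is tangent to $\mathcal M$. Tangency is a system of linear equations in $u$ with smooth coefficients. After shrinking, its matrix has constant rank $r$ on $\gamma(Z)$, and one fixed $r\times r$ minor is nonzero on $\mathcal M$. Solve the corresponding $r$ equations, setting the other inputs to zero. This gives a smooth feedback $\hat u$ on $\mathcal M$.

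At almost all $\gamma(t)$, $t\in Z$, the full system is solvable and has rank $r$, so $\hat u$ solves it. The normal component of $Y_0+\sum\hat u_iY_i$ is therefore flat at almost all these points, as are the restrictions of $\ell_i$ and $\ell_{ij}$ to $\mathcal M$.

Put $\hat f=f(x,\hat u)$. Shrink again so that each of $\hat f$, $f_1\wedge\hat f$ and $f_2\wedge\hat f$ vanishes either nowhere or everywhere on $\gamma(Z)$. In the latter case it is also flat at almost all $\gamma(t)$.

Start from a point where all these flatness properties hold. Follow the tangential component of $Y_0+\sum\hat u_iY_i$ in $\mathcal M$, and use the values of $\hat u$ along this curve as the control. The curve solves the control system up to a flat error, so the true solution has the same Taylor series. This proves the claim.

*Step 2: cases (A) and (B).* Let $\nu=2n$, and let $\mathcal J$ be the space of jets of order $\nu+2$ of systems at a point. We show that in each case the jet at $x(0)$ lies in a fixed semialgebraic subset of $\mathcal J$ of codimension greater than $n$. We use the facts that projections and closures of semialgebraic sets are semialgebraic and have no larger dimension (Bochnak et al., 1998, Chapter 2).

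The Taylor coefficients of order at most $\nu$ of $\ell_i$, $\ell_{ij}$ and $f_i\wedge\dot x$ are polynomials in the jet, in $p(0)$ and in $u(0),\dots,u^{(\nu)}(0)$. With $|p(0)|=1$, there are $d(\nu+1)+n-1$ parameters besides the jet. It suffices to show that the vanishing conditions have rank at least $(d+1)(\nu+1)$ with respect to the jet. The projected set then has codimension at least $\nu+2-n>n$.

Represent the jet and the control by polynomials. Since $\dot x(0)\neq0$, there is a smooth function $\sigma$ with $\sigma(x(t))=t$ near $0$. For a vector field $a$, perturb $f_i$ in the direction $a$ and $g$ in the direction $-u_i(\sigma)a$. This leaves $x(t)$ unchanged. The variation of $f_x$ along the curve is $-\dot u_i\,a\,\nabla\sigma^\top$.

Take $a=\sigma^kb$ with $b\in\mathbb R^n$. Then $p$ varies by $O(t^{k+1})$ and $f_i(x(t))$ varies by $t^kb$, while the other input fields do not vary. Hence $\ell_i$ varies by $\langle p(0),b\rangle t^k+O(t^{k+1})$, and each $\ell_l$ with $l\ne i$ varies by $O(t^{k+1})$. By triangularity, the Taylor coefficients of $\ell_1,\dots,\ell_d$ can be varied independently.

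In case (A) we may assume $f_1\wedge\dot x\ne0$. Choose $\chi$ vanishing on the curve with $D\chi\,f_1\ne0$ at $x(0)$, and take $i=2$, $a=\sigma^k\chi b$. This changes neither $p$ nor any $\ell_l$, and it varies $\ell_{12}$ by $t^k(D\chi\,f_1)\langle p,b\rangle$. The conditions on $\ell_1,\dots,\ell_d,\ell_{12}$ thus have rank $(d+1)(\nu+1)$.

In case (B) use the conditions on $f_1\wedge\dot x$, $f_2\wedge\dot x$ and $\ell_3,\dots,\ell_d$. The perturbations $\sigma^kb$ preserve their coefficients of order below $k$. They act on the coefficients of order $k$ with rank $2(n-1)+d-2$, which is at least $d+1$ because $n\ge3$.

*Step 3: case (C).* All fields are now evaluated at $x(0)$.

Suppose first that $f_1,\dots,f_d$ are independent. Then $u-u(0)$ is flat. With $A=f_x(x(0),u(0))$, the vector $p(0)$ annihilates $A^kf_i$ and $A^k[f_1,f_2]$ for all $k\ge0$. So $A^\top$ has a real or complex eigenvector annihilating the $d+1$ vectors $f_1,\dots,f_d,[f_1,f_2]$.

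This has codimension at least $d+1$ as a condition on $A$ and those vectors. Indeed, a real eigenvalue and eigendirection involve $n$ parameters and impose $n+d+1$ independent linear conditions. For a nonreal eigenvalue both counts double.

For fixed $u(0)$, the map from the jet to $(f,A,f_1,\dots,f_d,[f_1,f_2])$ is a submersion: vary the $f_i$, then $Df_2$, then $g$ and $Dg$. Adding the $n$ equations $f=0$ and eliminating $u(0)$ leaves codimension at least $n+(d+1)-d=n+1$.

Suppose instead that $f_1,\dots,f_d$ have rank $r<d$. Since $f=0$, the vector $g$ lies in their span. These conditions have codimension $(d+1-r)(n-r)\ge2(n-r)$. Renumber so that $f_1,\dots,f_r$ are independent. The direction of $p(0)$ annihilates them and so has $n-r-1$ parameters. For each such direction, the equations $\ell_{ld}=0$, $l\le r$, are $r$ independent linear conditions on $Df_d$. The codimension is at least $2(n-r)+r-(n-r-1)=n+1$.

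*Step 4: conclusion.* Let $\Sigma\subset\mathcal J$ be the closure of the union of these exceptional sets. It is a finite union of manifolds of codimension greater than $n$. The systems whose jets avoid $\Sigma$ over $X$ form an open set, by compactness. They form a dense set by Thom's jet transversality theorem (Hirsch, 1976, Chapter 3), since transversality in this codimension means avoidance. By Steps 1–3 they satisfy H4. □

We turn to the converse statements. Call a pair *normal* if some $\psi$, bounded or not, satisfies (i) and (ii).

**Lemma 3.** *Assume H1. Let $(\bar x,\bar u)$ be an interior point of $X\times U$ with $f(\bar x,\bar u)=0$ and $f_1(\bar x)\ne0$. Suppose that $\rho$ is not an eigenvalue of $A=f_x(\bar x,\bar u)$. Suppose also that there are $\Lambda\ge3\rho$ and a smooth $\varphi$ with $\varphi(\bar x)=0$ such that*

$$\langle\nabla\varphi(x),f(x,u)\rangle\ge\Lambda\varphi(x)+\tfrac12|x-\bar x|^2\tag{10}$$

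*for all $u\in U$ and all $x$ near $\bar x$. Then there is a strictly concave quadratic $h$ satisfying H2 for which the constant pair $(\bar x,\bar u)$ is optimal and not normal.*

**Proof.** Take $\bar x=0$, and let (10) hold for $|x|\le r$. Consider a trajectory from $0$, and let $t_r$ be the first time at which $|x|=r$. Until then $\varphi\ge0$. For $\beta>0$, the function $\zeta=\sqrt{\varphi+\beta}$ satisfies

$$\dot\zeta-\rho\zeta\ge\frac{\rho\zeta}2+\frac{|x|^2}{4\zeta}-\frac32\rho\sqrt\beta\ge\sqrt{\rho/2}\,|x|-\frac32\rho\sqrt\beta .$$

Integrating and letting $\beta\to0$ gives, for finite $t\le t_r$,

$$\sqrt{\rho/2}\int_0^te^{-\rho s}|x|\,ds\le e^{-\rho t}\sqrt{\varphi(x(t))}.$$

If $t_r=\infty$, it follows that $x\equiv0$. Otherwise $\int_0^\infty e^{-\rho s}|x|\,ds\le Ce^{-\rho t_r}$, because $X$ is bounded. Also $\int_0^\infty e^{-\rho s}|x|^2ds\ge ce^{-\rho t_r}$, because the speed is bounded. The constants $C,c>0$ do not depend on the control.

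Put $A_\rho=\rho I-A$ and $b=A_\rho^{-1}f_1(0)\neq0$, and define

$$h=c_0+\eta\langle b,x\rangle-|x|^2-c_1|u-\bar u|^2,\qquad \eta=\frac{c}{C|b|}.$$

The two estimates show that the constant pair is optimal. Choosing first $c_0$ and then $c_1$ large gives H2.

A normal adjoint would satisfy $\langle\psi,f_1(0)\rangle\equiv0$ and $\dot\psi=A_\rho^\top\psi-\eta b$. For some $q\in\mathbb R^n$ this gives

$$\eta|b|^2+\langle q,e^{tA_\rho}f_1(0)\rangle\equiv0 .$$

Apply the operator $\det(A_\rho-I\,d/dt)$. By the Cayley–Hamilton theorem the result is $\eta|b|^2\det A_\rho=0$, a contradiction. □

**Proposition 4.** *Fix $\rho>0$ and $U$.*

*(a) Let $f_1,\dots,f_d$ be smooth and pointwise independent on $\Omega$. The following are equivalent:*

1. *The vectors $f_i(x)$ and $[f_i,f_j](x)$ span $\mathbb R^n$ at every $x\in\Omega$.*
2. *For all $X\subset\Omega$ and smooth $g,h$ satisfying H1 and H2, every optimal pair is normal with a bounded adjoint variable.*
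3. *For all such $X,g,h$, every optimal pair is normal.*

*(b) Let $d=1$, $n\ge2$, and let $X\subset\Omega$ be a closed ball. There is a nonempty open set of smooth systems satisfying H1, each of which has an optimal pair that is not normal for some smooth $h$ satisfying H2.*

**Proof.** By absorbing a constant control into $g$, we may assume that $0$ is interior to $U$.

(a) Proposition 2 gives 1 ⇒ 2, and 2 ⇒ 3 is trivial. Suppose that statement 1 fails, say at the origin. Let the unit vector $q$ annihilate all $f_i(0)$ and $[f_i,f_j](0)$.

With $a_i=Df_i(0)^\top q$, the bracket conditions read $\langle a_i,f_j(0)\rangle=\langle a_j,f_i(0)\rangle$. As the $f_i(0)$ are independent, there is a symmetric matrix $Q$ with $Qf_i(0)=-a_i$ for all $i$. The function

$$\varphi(x)=\langle q,x\rangle+\tfrac12\langle Qx,x\rangle\tag{11}$$

then satisfies $\langle\nabla\varphi,f_i\rangle=O(|x|^2)$.

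Let $g=4\rho x+M|x|^2q$ near $0$. Then

$$\langle\nabla\varphi,f\rangle-4\rho\varphi=M|x|^2(1+\langle Qx,q\rangle)+O(|x|^2),$$

with a remainder that is uniform in $u$ and independent of $M$. So (10) holds for large $M$. Extend $g$ so that all velocities point strictly inward on the boundary of a small ball $X$ about $0$. Lemma 3 shows that statement 3 fails.

(b) Centre $X$ at $0$. Take $f_1=e_1$ and, near $0$,

$$g=Ax+|x|^2e_2,\qquad A=\operatorname{diag}(-1,4\rho,-1,\dots,-1).$$

Extend $g$ so that all velocities point strictly inward on $\partial X$. Then H1 holds for all nearby systems. The equations

$$f(x,u)=0,\qquad f_x(x,u)^\top q=\Lambda q,\qquad\langle q,f_1(x)\rangle=0,\qquad q_2=1$$

have the solution $(x,u,q,\Lambda)=(0,0,e_2,4\rho)$. Their linearization is

$$Ax'+u'e_1=0,\qquad(A-4\rho I)q'+2x'=\Lambda'e_2,\qquad q_1'=q_2'=0 .$$

It gives in turn $x_1'=0$, $u'=0$, $x'=0$, $\Lambda'=0$ and $q'=0$. By the implicit function theorem, every nearby system has a nearby solution $(\bar x,\bar u,q,\Lambda)$.

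For such a system choose a small symmetric $Q$ with $Qf_1(\bar x)=-Df_1(\bar x)^\top q$, and define $\varphi$ by (11) with $x-\bar x$ in place of $x$. For each $u\in U$, the function $\langle\nabla\varphi,f\rangle-\Lambda\varphi$ vanishes at $\bar x$ together with its gradient. Its Hessian there is close to $2I$, uniformly in $u$. Hence (10) holds. The other assumptions of Lemma 3 persist under small perturbations, and the lemma applies. □

## 6. Examples

**Example 1 (two inputs, three stocks).** Let $U=[-1,1]^2$, $X=[-1,1]^2\times[-2,2]$, and

$$\dot x_1=u_1-x_1,\qquad\dot x_2=u_2-x_2,\qquad\dot x_3=2x_3-x_3^3+x_2u_1,$$

$$h=17+x_3-3x_2^2-3x_3^2-19|u|^2 .$$

Here $[f_1,f_2]=-e_3$. Hypotheses H1, H2 and H4′ hold in the two-sided case with $\delta=1$, for every $\rho$. In the linearization at the origin, $x_3$ is uncontrollable and grows at rate 2.

Let $\rho=1$ and $x_0=0$. Integration by parts turns the payoff into

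$$17+\int_0^\infty e^{-t}\big(x_3^3-x_2u_1-3x_2^2-3x_3^2-19|u|^2\big)dt\le17 .$$

So resting at the origin is optimal, and $\psi=(0,0,-1)$ is a bounded adjoint. The Cauchy-type formula of the dominating-discount theory would give the divergent integral $\psi_3(0)=\int_0^\infty e^{t}dt$.

Now let $\rho=2$. The rest point satisfies (i) and (ii) with $\psi=(0,0,c-t)$. It also satisfies the Arrow–Kurz condition $e^{-\rho t}\psi\to0$ and Michel's condition $e^{-\rho t}H\to0$. However, every solution of (i) has $\dot\psi_3=-1$. Condition (iii) therefore shows that resting is not optimal.

**Example 2 (sharpness of the bound).** Let $n=d=1$, $U=[0,1]$, $X=[-1,3]$ and $\dot x=g(x)+u$. Here $g$ is smooth, with $g(x)=x-1$ on $[0,2]$, $g'\le1$, $g(-1)\ge0$ and $g(3)\le-1$. Let

$$h=(1-u)\,m\,\chi(x)-\delta u,$$

where $m>0$ and $\chi$ is smooth and nondecreasing, equal to $0$ for $x\le\frac12$ and to $1$ for $x\ge1$.

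The hypotheses hold with $I^+=\{1\}$, $I^-=\emptyset$, $K=\mathbb R_+$ and $\varepsilon=\lambda=1$. For $\rho\le\frac12$, Corollary 1(a) gives

$$\bar\psi\le(1+2\max\chi')\,\delta\,(1+m/\delta)^{1/\rho}.$$

Take $\rho$ so small that $x_0=e\,(1+m/\delta)^{-1/\rho}<\frac12$. Using $u=1$ until $x=1$, and $u=0$ afterwards, shows that

$$\rho V(x_0)\ge(m+\delta)x_0^\rho-\delta>0.$$

An optimal control exists by weak compactness, because $f$ and $h$ are affine in $u$. Since $H(x_0,\psi)=\max\{(x_0-1)\psi,\ x_0\psi-\delta\}$, conditions (iii) and (iv) force

$$\psi(0)>\frac{\delta}{x_0}=\frac\delta e\,(1+m/\delta)^{1/\rho}.$$

Thus Corollary 1(a) is attained up to a factor independent of $\rho$, $m$ and $\delta$.

If $\delta=0$, then $V(0)=0$ while $V(x)\ge mx^\rho/\rho$ on $(0,1)$. The Lipschitz conclusion then fails, so $\delta>0$ is needed.

**Example 3 (the role of H3).** Let $\rho=1$, $U=[0,1]^2$, $X=[0,3]\times[-12,1]$, $x_0=0$, and

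$$\dot x_1=u_1+2x_1-x_1^2,\qquad\dot x_2=u_2-x_2-4x_1,\qquad h=12+x_1+x_2-17|u|^2 .$$

All five hypotheses of Weber (2006) hold, with $\varepsilon=\delta=1$. The payoff equals

$$12+\int_0^\infty e^{-t}\big(-x_1+\tfrac12u_2-17|u|^2\big)dt,$$

so $u^*=(0,1/68)$ is optimal, with $x_1^*\equiv0$.

Condition (ii) requires $\psi_2=\frac12$ and $\psi_1\le0$. Condition (i) then gives $\dot\psi_1=1-\psi_1$, so $\psi_1\to1$, a contradiction. The optimal pair is therefore not normal. The positivity step in the proof of Weber's Proposition 2 overlooks the off-diagonal entries of $f_x$, which H3 controls.

## 7. Discussion

When both limits of each input are costly and the state space is compact and invariant, bounded shadow prices do not require one instrument for each stock. First-order conditions bound the prices of the directions that the inputs move directly. Second-order conditions bound the prices of the directions reached by cycling two inputs. For generic systems with $2\le d<n$, the dynamics carry these bounds to all other directions, at every discount rate. The Arrow–Kurz condition is an immediate consequence.

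The explicit estimates require H4′. Under H4 alone, and hence in Proposition 3, the constant comes from a compactness argument. The numerical factor in Corollary 1(b) has not been optimized, and we do not claim that the bounded adjoint variable is unique.
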